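# Bandwidth sharing with fixed windows: which service disciplines determine the rates?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the static fluid model of fixed window flow control. Massoulié and Roberts showed that the rates are uniquely determined when all links use the same one of four disciplines: FIFO, longest queue first, fair queueing or a square root rule. We ask which other disciplines, and which mixtures, have this property. For disciplines that divide a link according to the backlogs alone, without reference to its capacity, we prove that the rates are unique in every network if and only if all links serve in proportion to one common power of the backlogs, with longest queue first and fair queueing as limiting cases. This singles out the α-fair allocations without assuming any objective function. We next show that, for the two limiting disciplines and all those satisfying a regularity condition, any departure from a common power allows networks to simulate feedback circuits. Multiple rate vectors then occur on an open set of parameters, approximating one is PPAD-hard, and deciding uniqueness is NP-hard. This applies in particular to networks mixing FIFO and fair queueing.

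## 1 Introduction

When each source keeps a fixed amount of data in flight, the division of bandwidth is left to the link schedulers. Massoulié and Roberts [9] worked out the result for four disciplines, assuming constant rates and backlogs. For negligible round trip times, FIFO gives the proportional fairness of Kelly [6], longest queue first gives maximum weighted throughput, and fair queueing gives max-min fairness. Service in proportion to the square roots of the backlogs gives minimum potential delay. With positive round trip times, the rates are unique in each of the four cases.

These examples suggest that any reasonable discipline implements some notion of fairness. They also leave aside networks whose links do not all use the same discipline, although FIFO and fair queueing routers commonly lie on the same path. Both points lead to one question. *For which sets of disciplines do the windows determine the rates in every network?*

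We answer it for disciplines whose service shares depend on the backlogs and not on the link capacity. All links must serve in proportion to the same power $1/\alpha$ of the backlogs, for some $0\le\alpha\le\infty$ (Theorem 2). The four disciplines of [9] are the cases $\alpha=0,1,2,\infty$. No continuity, symmetry or monotonicity is assumed.

For regular disciplines, together with longest queue first and fair queueing, we prove a dichotomy (Theorem 3). Either a single power is used, or multiple rate vectors occur robustly and computing one is PPAD-hard. The second alternative holds for any two distinct powers, however close. It also holds when every link uses the same rule, if that rule is, say, service in proportion to $\log(1+\text{backlog})$.

Earlier work on window control mostly takes a common discipline as given. Hahne [4] treats round robin. Mo and Walrand [10] treat FIFO and introduce the α-fair criteria, which they realize by adapting the windows. Walton [13] and Anselmi et al. [1] derive proportional fairness from closed queueing networks. Axiomatic accounts of α-fairness, such as [8], start from properties of a fairness measure rather than from the behaviour of a network.

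The closest work is that of Tang, Wang, Low and Chiang [12]. They show that sources reacting to different congestion prices can have several equilibria, and give sufficient conditions for uniqueness. Here the sources all follow the same protocol and the schedulers vary, and we obtain a necessary and sufficient condition together with the complexity of the remaining cases. Asking which local rules guarantee a property in all networks is an idea from the theory of congestion and cost sharing games [3, 5]. Our simulation passes through equations resembling the fractional stability problems of Kintali et al. [7], and PPAD-hardness is obtained from the Pure-Circuit problem of Deligkas et al. [2].

Section 2 sets out the model, the power disciplines and a three-link example. The characterization is proved in Section 3 and the dichotomy in Section 4. Section 5 concludes.

## 2 Windows and service disciplines

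### 2.1 Network model

A network has finitely many links $l$, with capacities $C_l>0$, and finitely many routes $r$, each crossing a non-empty set of links. Route $r$ has a round trip time $T_r>0$, excluding queueing, and a window $B_r\ge0$. A route with zero window is idle. Each link has a discipline, and numbers the routes crossing it in some fixed order.

A *discipline* specifies, for each number $n$ of routes, a set of *compatible* pairs $(p,b)$. Here $p$ is a probability vector of $n$ service shares and $b$ is a non-zero vector of $n$ non-negative backlogs. Our only standing assumption is that every $p$ is compatible with at least one $b$. Using a relation rather than a function accommodates ties. If $\mathcal D$ is a non-empty set of disciplines, a *$\mathcal D$-network* is one in which each link uses a member of $\mathcal D$.

As in [9], a *static regime* consists of rates $\lambda_r\ge0$ and backlogs $B_{l,r}\ge0$ such that

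$$\lambda_rT_r+\sum_{l\in r}B_{l,r}=B_r,\qquad \sum_{r\ni l}\lambda_r\le C_l. \tag{1}$$

In addition, any link holding a non-zero backlog vector must be saturated, and its shares $\lambda_r/C_l$ must be compatible with that vector. We call $(\lambda_r)$ a *static rate vector*. Uniqueness always refers to rates, since even under FIFO the location of the backlogs may be undetermined.

### 2.2 Power disciplines

For $0<\alpha<\infty$, the discipline $S_\alpha$ shares service in proportion to $b_i^{1/\alpha}$. Its compatible pairs are those with

$$b_i=\mu\,p_i^\alpha\quad\text{for all }i,\text{ for some }\mu>0. \tag{2}$$

In a static regime FIFO acts as $S_1$, and the square root rule is $S_2$. Longest queue first, $S_0$, requires that $p_i>0$ only if $b_i=\max_jb_j$. Fair queueing, $S_\infty$, requires that $b_i>0$ only if $p_i=\max_jp_j$.

The following is a routine extension of Theorems 1–4 of [9]. Idle routes are discarded.

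**Theorem 1.** *If every link uses $S_\alpha$, there is exactly one static rate vector. For $\alpha<\infty$ it maximizes*

$$\sum_r\int_1^{\lambda_r}\frac{B_r-T_ru}{u^\alpha}\,du \tag{3}$$

*under the capacity constraints and $0\le\lambda_r\le B_r/T_r$. For $\alpha=\infty$ it is max-min fair under these constraints.*

**Proof:** Let $\alpha<\infty$ and $\psi_r(u)=(B_r-T_ru)u^{-\alpha}$. This function is strictly decreasing on $(0,B_r/T_r]$, so (3) is strictly concave on the given domain.

In a static regime there are $\mu_l\ge0$, vanishing on unsaturated links, with $B_{l,r}=\mu_l\lambda_r^\alpha$ whenever $\lambda_r>0$. A zero rate is possible only if $\alpha=0$, and then $B_{l,r}\le\mu_l$. Thus (1) gives

$$\psi_r(\lambda_r)=\sum_{l\in r}\mu_l,$$

with $\le$ in place of $=$ if $\lambda_r=0$. These are the Kuhn-Tucker conditions for (3).

Conversely, the maximizer satisfies these conditions. The constraint $\lambda_r\le B_r/T_r$ has zero multiplier because $\psi_r$ vanishes there, and the rates are positive if $\alpha>0$ because $\psi_r(0+)=\infty$. Set $B_{l,r}=\mu_l\lambda_r^\alpha$ when $\lambda_r>0$, and otherwise split $B_r$ so that $B_{l,r}\le\mu_l$. This is a static regime.

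For $\alpha=\infty$, any static rate vector is the stated max-min allocation by [9, Theorem 3]. That allocation is realized by placing each positive amount $B_r-\lambda_rT_r$ at a saturated link where route $r$ has the largest rate. □

**Remark 1.** As the $T_r$ tend to zero, (3) becomes the α-fair objective of [10], with the windows as weights.

### 2.3 A linear network with two disciplines

We borrow a topology from [12]. Links 1, 2, 3 have capacities 6, 10, 6. Link 2 uses FIFO and the other two use fair queueing. Route 0 crosses all three links and has window 4. Route 1 crosses links 1 and 2, route 2 crosses links 2 and 3, and both have window 18. All round trip times equal 1. Each row below is a static regime, with vectors indexed by routes 0, 1, 2.

| Rates | Backlogs at link 1 | Backlogs at link 2 | Backlogs at link 3 |
|---|---|---|---|
| (3, 3, 3) | (1, 15, –) | none | (0, –, 15) |
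| (2, 4, 4) | (0, 10, –) | (2, 4, 4) | (0, –, 10) |
| (1, 4.5, 4.5) | none | (3, 13.5, 13.5) | none |

With the same windows, the long route may thus receive rate 1, 2 or 3.

## 3 Disciplines that determine the rates

In this section we prove the converse of Theorem 1.

**Theorem 2.** *Every $\mathcal D$-network has at most one static rate vector if and only if there is an $\alpha\in[0,\infty]$ such that every member of $\mathcal D$ is contained in $S_\alpha$.*

For $0<\alpha<\infty$, containment means equality as soon as the discipline prescribes shares for every backlog vector. At the two endpoints it leaves some freedom in breaking ties.

### 3.1 Cycles of comparisons

Suppose $(p,b)$ is compatible under some member of $\mathcal D$, and $i\ne j$ satisfy $p_i>0$ and $b_j>0$. We call

$$(t,\rho)=(p_i/p_j,\ b_i/b_j)\in(0,\infty]\times[0,\infty)$$

a *comparison*.

**Lemma 1.** *If comparisons $(t_m,\rho_m)$, $1\le m\le k$, satisfy $\prod t_m>1$ and $\prod\rho_m<1$, then some $\mathcal D$-network has two static rate vectors.*

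**Proof:** Indices are taken modulo $k$. Let comparison $m$ come from $(p^m,b^m)$ and positions $i,j$, which may depend on $m$. Put $\xi_m=b_i^m$ and $\eta_m=b_j^m>0$. We first choose numbers $u_m\ge0$ and positive integers $N_m$ such that

$$u_m=\frac{u_{m+1}+1}{t_m},\qquad N_{m-1}\,\xi_{m-1}<N_m\,\eta_m. \tag{4}$$

The $u_m$ exist because the composition of the $k$ maps $u\mapsto(u+1)/t_m$ is an affine contraction of $[0,\infty)$. For the $N_m$, take $\rho'_m>\rho_m$ with product 1 and positive $z_m$ with $z_{m+1}=\rho'_mz_m$. The real numbers $z_m/\eta_m$ satisfy the inequalities in (4). These are strict and homogeneous, so they also have an integer solution.

The network has routes $(m,s)$ for $1\le m\le k$ and $s\in\{0,1\}$. Both routes with index $m$ have round trip time and window

$$T_m=N_m\eta_m-N_{m-1}\xi_{m-1},\qquad B_m=u_mT_m+N_m\eta_m.$$

For each $(m,s)$ there are $N_m$ links of type $(m,s)$. They use the discipline of comparison $m$ and have capacity $C_m=(u_{m+1}+1)/p_i^m$. Route $(m,s)$ occupies position $j$ of these links, and route $(m+1,1-s)$ occupies position $i$.

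Pair the links of type $(m,0)$ with those of type $(m,1)$. For each pair and each remaining position $h$, add a route occupying position $h$ in both links, with round trip time 1 and window $C_mp_h^m+b_h^m$.

Now fix $s\in\{0,1\}$. Give the routes $(m,s)$ rate $u_m$, the routes $(m,1-s)$ rate $u_m+1$, and the added routes rate $C_mp_h^m$. By (4), links of type $(m,s)$ are saturated with shares $p^m$, and we give them backlogs $b^m$. Links of type $(m,1-s)$ carry the same total rate, and we leave them empty.

Route $(m,s)$ then has total backlog $N_m\eta_m$, route $(m,1-s)$ has total backlog $N_{m-1}\xi_{m-1}$, and each added route has total backlog $b_h^m$. In every case (1) holds. The two values of $s$ therefore give static regimes with different rates. □

### 3.2 Recovering the exponent

**Proof of Theorem 2:** If every member of $\mathcal D$ is contained in $S_\alpha$, a static regime of a $\mathcal D$-network remains one when all disciplines are replaced by $S_\alpha$. Uniqueness then follows from Theorem 1.

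Conversely, assume uniqueness. By Lemma 1, every finite list of comparisons satisfies

$$\prod t_m>1\ \Longrightarrow\ \prod\rho_m\ge1. \tag{5}$$

*Case 1: some comparison has $1<t<\infty$.* Let $\alpha$ be the infimum of $\log\rho/\log t$ over such comparisons. By (5), $0\le\alpha<\infty$.

We claim that $\rho\ge t^\alpha$ for every comparison with finite $t$. For $t>1$ this is the definition of $\alpha$. Suppose it fails for some $t\le1$. Choose a comparison $(\tau,\tau^\beta)$ with $1<\tau<\infty$ and with $\beta\ge\alpha$ so close to $\alpha$ that $\rho<t^\beta$. For $N\ge1$, let $M$ be the least integer with $\tau^Mt^N>1$. Then $M\ge1$ and $\tau^Mt^N\le\tau$, whence

$$(\tau^\beta)^M\rho^N=(\tau^Mt^N)^\beta(\rho/t^\beta)^N\le\tau^\beta(\rho/t^\beta)^N.$$

For large $N$ this is less than 1, contradicting (5).

Take any compatible $(p,b)$. If $p_i,p_j,b_j>0$, the claim gives $b_i/b_j\ge(p_i/p_j)^\alpha>0$. Exchanging $i$ and $j$ gives equality. Hence $b_i=\mu p_i^\alpha$ on the support of $p$, for some $\mu\ge0$.

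It remains to consider positions $j$ with $p_j=0$ and $b_j>0$. Such a position gives a comparison $(\infty,b_i/b_j)$ for each $i$ in the support of $p$.

- If $\alpha=0$, then (5) gives $b_j\le b_i=\mu$. Thus $(p,b)$ belongs to $S_0$.
- If $\alpha>0$, exchanging the positions in a comparison with $1<t<\infty$ gives one with $\rho=t^{-\alpha}<1$. Enough copies of it, together with $(\infty,b_i/b_j)$, contradict (5). So no such $j$ exists, $\mu>0$, and $(p,b)$ belongs to $S_\alpha$.

*Case 2: no comparison has $1<t<\infty$.* Then $p_i>p_j>0$ implies $b_j=0$. A backlog vector compatible with $p=(1/3,2/3)$ thus has $b_1=0<b_2$, and gives the comparison $(1/2,0)$. By (5), no comparison has $t=\infty$. Hence $b_j=0$ whenever $p_j<\max_ip_i$, and every member of $\mathcal D$ is contained in $S_\infty$. □

**Remark 2.** The independence of shares from capacity is essential. A link that knows its capacity can impose $B_{l,r}=\mu_lh(\lambda_r)$ for any continuous increasing $h$ with $h(0)=0$. If all links use the same $h$, the proof of Theorem 1 applies with $h(u)$ in place of $u^\alpha$.

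## 4 Networks without a common power

The networks of Lemma 1 have exactly matched capacities, so their behaviour might be thought accidental. We now show that, under a regularity condition, it is robust and computationally intractable.

### 4.1 Regular disciplines

A discipline is *regular* if it has the following three properties.

1. It is invariant under renumbering of the routes.
2. When all shares are positive, any one backlog determines the others. Precisely, there are continuous functions $F_{ij}(p,x)$ of $p>0$ and $x\ge0$, each an increasing bijection of $[0,\infty)$ in $x$, with the following property. For each $j$, a pair $(p,b)$ with $p>0$ is compatible if and only if $b_j>0$ and $b_i=F_{ij}(p,b_j)$ for all $i$.
3. The shares are a continuous function of $b\ne0$, and $p_i=0$ exactly when $b_i=0$.

Service in proportion to $\varphi(b_i)$ is regular for any increasing bijection $\varphi$ of $[0,\infty)$, with $F_{ij}(p,x)=\varphi^{-1}(\varphi(x)p_i/p_j)$. The discipline $S_0$ has properties 1 and 2, with $F_{ij}(p,x)=x$.

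**Theorem 3.** *Suppose each member of $\mathcal D$ is regular, $S_0$ or $S_\infty$, and that $\mathcal D$ is not of the form $\{S_\alpha\}$, $0\le\alpha\le\infty$.*

*(a) Some $\mathcal D$-network has at least two static rate vectors, and this persists under all sufficiently small changes of its capacities, windows and round trip times.*

*(b) For some constant $\gamma>0$ depending on $\mathcal D$, it is PPAD-hard to approximate a static rate vector of a $\mathcal D$-network to within $\gamma$ in each coordinate.*

*(c) It is NP-hard to decide whether a $\mathcal D$-network has more than one static rate vector.*

*Parts (b) and (c) hold for networks that possess a static regime, have bounded route lengths and boundedly many routes per link, and draw their parameters from a finite set of rationals depending on $\mathcal D$.*

The hypotheses of Theorem 3 are in force for the rest of this section. We fix a member $D_0\ne S_\infty$ of $\mathcal D$, which has properties 1 and 2. When $p$ is uniform, symmetry shows that $F_{ij}(p,\cdot)$ is an increasing involution, hence the identity. Under $D_0$, equal rates therefore imply equal backlogs.

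A *chord* consists of a member of $\mathcal D$ other than $S_\infty$, a positive rational share vector $p$, positions $i\ne j$, and numbers $0\le x<x'$. Its *ratio* and *slope* are

$$t=\frac{p_i}{p_j},\qquad\rho=\frac{F_{ij}(p,x')-F_{ij}(p,x)}{x'-x}.$$

If $S_\infty\in\mathcal D$, we admit one further chord, with $p=(1/3,2/3)$, $i=1$, $j=2$ and $F_{12}\equiv0$. It has ratio $1/2$ and slope 0. Note that $b_1=F_{12}(p,b_2)=0$ describes fair queueing on two routes whenever $p_1<p_2$.

**Lemma 2.** *There is a finite list of chords whose ratios have product 1 and whose slopes have product less than 1.*

**Proof:** The discipline $D_0$ has chords of every positive rational ratio. If $S_\infty\in\mathcal D$, combine its chord with one of ratio 2.

Otherwise all slopes are positive, and exchanging $i$ and $j$ inverts both ratio and slope. If the lemma fails, every list with $\prod t=1$ therefore has $\prod\rho=1$. Lists of length two show that the slope is a function $\rho(t)$ of the ratio alone. Lists of length three show that this function is multiplicative. It is the restriction to the rationals of the continuous function $F_{12}\big((\frac t{1+t},\frac1{1+t}),1\big)$ of $D_0$. Hence $\rho(t)=t^\alpha$ for some real $\alpha$. Using chords with $x=0$ and continuity in $p$, we find that every member of $\mathcal D$ has

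$$F_{ij}(p,x)=(p_i/p_j)^\alpha x.$$

Suppose some member is regular. Every positive $b$ then has positive shares $p$, with $b_i$ proportional to $p_i^\alpha$. Taking $b=(1,2)$ excludes $\alpha=0$. Letting $b\to(0,1)$, so that $p_1\to0$, excludes $\alpha<0$. Thus $\alpha>0$ and $S_0\notin\mathcal D$. Every member agrees with $S_\alpha$ for positive $b$, and by continuity for all $b$, so $\mathcal D=\{S_\alpha\}$. If no member is regular, then $\mathcal D=\{S_0\}$. Both conclusions contradict the hypothesis. □

### 4.2 Simulating circuits

Write $[z]=\min(1,\max(0,z))$ and $z^+=\max(0,z)$. A *circuit* is a finite directed multigraph with in- and out-degrees at most 10, and with an integer $c_v\in\{0,\dots,4\}$ at each vertex. A *solution* is a vector $x$ satisfying

$$x_v=\Big[c_v-\sum_{u\to v}x_u\Big]\quad\text{for all }v, \tag{6}$$

where arcs are counted with multiplicity. Solutions exist by Brouwer's theorem.

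**Theorem 4.** *There is an $\varepsilon>0$, depending only on $\mathcal D$, with the following property. From any circuit one can construct in polynomial time a $\mathcal D$-network, containing a route $v$ for each vertex, such that*

$$x_v=\big((\lambda_v-1)/\varepsilon\big)^+$$

*defines a bijection from its static rate vectors to the solutions of the circuit.*

Each arc will become a chain of links. Saturation passes a change of rate forward along the chain without loss. Changes of backlog travel backward, and the chords of Lemma 2 attenuate them until they cannot disturb the start of the chain.

#### 4.2.1 Choice of constants

Repeat the list of Lemma 2 to obtain chords $1,\dots,N$ with $\prod t_k=1$ and $\prod\rho_k<1/11$. Let chord $k$ have share vector $p^k$ and positions $i,j$, and write $F_k(x)=F_{ij}(p^k,x)$. Choose rationals $\rho'_k>\rho_k$ with $\prod\rho'_k<1/11$.

For all small $z>0$ there is a $\beta>z$ with $F_k(\beta)-F_k(\beta-z)<\rho'_kz$. Indeed, the interval $(x,x']$ of the chord contains at least $(x'-x)/z-2$ non-overlapping closed intervals of length $z$, and the increments of $F_k$ over them sum to at most $\rho_k(x'-x)$.

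Take a small rational $z_N>0$ and set $z_{k-1}=\rho'_kz_k$, so that $11z_0<z_N$. We can then choose rationals $\beta_k$, $W_k$ and $W$ with

$$\beta_k>z_k,\qquad F_k(\beta_k)<W_k<F_k(\beta_k-z_k)+z_{k-1},\qquad10z_0<W<z_N. \tag{7}$$

Choose also a positive rational $W'$ exceeding $F_{hj}(p^k,\beta_k)$ for every $k$ and every position $h\ne i,j$. Put $a_0=1$ and $a_k=a_{k-1}/t_k$, so that $a_N=1$. Let $n\ge11$ be an upper bound on the lengths of the vectors $p^k$.

#### 4.2.2 The network

Each vertex $v$ has a route $v$ and a link $H_v$. Each arc $u\to v$ has its own routes $e_k,f_k$ and links $E_k,G_k$, for $1\le k\le N$. On this arc, $f_0$ denotes route $u$. Every link has a designated *owner* among its routes, and a *margin*.

| Link | Discipline | Owner | Other routes | Margin |
|---|---|---|---|---|
| $E_k$ | $D_0$ | $e_k$ | $f_{k-1}$ | 1 |
| $G_k$ | that of chord $k$ | $f_k$, in position $j$ | $e_k$ in position $i$, and a new *filler* route in each other position | 1 |
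| $H_v$ | $D_0$ | $v$ | the route $f_N$ of each arc entering $v$ | $c_v$ |

Every route also owns a private link, which uses $D_0$ and carries no other route. Routes have the following *base rates* and *allowances*.

| Route | Base rate | Allowance | Margin of private link |
|---|---|---|---|
| $v$ | 1 | $W$ | 1 |
| $e_k$ | $a_{k-1}$ | $W_k$ | 1 |
| $f_k$, $k\ge1$ | $a_k$ | $\beta_k$ | 2 |
| filler in position $h$ of $G_k$ | $a_kp_h^k/p_j^k$ | $W'$ | 0 |

The capacity of a link is the sum of the base rates of its routes plus $\varepsilon$ times its margin. All round trip times are 1, and each window is the base rate plus the allowance. The base rates are equal on $E_k$, equal on $H_v$, and proportional to $p^k$ on $G_k$.

To prove robustness at the same time, we allow every capacity, window and round trip time to be perturbed by at most $\varepsilon\delta$, where $\delta\le1/(2n(N+2))$. Let $m_l$ be the resulting margin of link $l$, which is within $\delta$ of the tabulated value. Write each rate as its base rate plus $\varepsilon y_r$. The capacity constraints become $\sum_{r\ni l}y_r\le m_l$.

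**Lemma 3.** *For all sufficiently small $\varepsilon$, independently of the circuit and the perturbation, the static rate vectors are exactly the solutions of*

$$y_r=\min_{l\text{ owned by }r}\Big(m_l-\sum_{s\ni l,\ s\ne r}y_s\Big)\quad\text{for all }r. \tag{8}$$

**Proof:** Equations (8) say that the capacity constraints hold and that every route owns a saturated link. Below, $o(1)$ denotes a quantity tending to zero with $\varepsilon$, uniformly over circuits, perturbations and regimes. Steps 1–3 concern an arbitrary static regime.

*Step 1: the rates are close to the base rates.* The private links give $y_r\le3$. If $y_r<0$, the total backlog $Q_r=B_r-\lambda_rT_r$ is positive, so $r$ crosses a saturated link and $y_r\ge-\delta-3(n-1)$. Thus $|y_r|\le3n$. The same bound clearly holds for any solution of (8).

It follows that $Q_r$ equals the allowance of $r$ up to $o(1)$, and that the shares on a saturated link equal the base shares up to $o(1)$. There are finitely many kinds of link, the backlogs are bounded, and the functions $F$ are continuous. Hence, if the owner of a link holds backlog $x$ there, the other routes hold

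- $x+o(1)$ on $E_k$ and on $H_v$;
- $F_k(x)+o(1)$ for $e_k$ on $G_k$;
- $F_{hj}(p^k,x)+o(1)$ for a filler on $G_k$.

These statements also hold on empty links.

*Step 2: the fillers and the routes $e_k$ own saturated links.* Route $f_k$ holds at most $\beta_k+o(1)$ on $G_k$. So $e_k$ holds at most $F_k(\beta_k)+o(1)$ there, which is less than its total backlog by (7). The same is true of the fillers, by the choice of $W'$. Each of these routes has a positive remainder on a link that it owns, and that link is saturated.

Consequently $|y_r|\le\delta$ for fillers, and $y_{e_k}\ge1-\delta-y_{f_{k-1}}^+$. The constraint at $G_k$ then gives $y_{f_k}\le y_{f_{k-1}}^++n\delta$. Since $y_{f_0}\le1+\delta$, we obtain

$$y_{f_k}\le1+(N+1)n\delta<2-\delta. \tag{9}$$

So the private link of $f_k$, $k\ge1$, is unsaturated. This deduction also applies to any solution of (8).

*Step 3: the remaining routes own saturated links.* We show by descending induction that $f_k$ holds less than $z_k$ on the next link of its arc. That link is $E_{k+1}$ for $k<N$, and $H_v$ for $k=N$. On $H_v$, route $f_N$ holds at most $W+o(1)<z_N$.

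Assume the statement for some $k\ge1$. The private link of $f_k$ is empty, so $f_k$ holds at least $\beta_k-z_k-o(1)>0$ on $G_k$. In particular $G_k$ is saturated. Route $e_k$ holds at least $F_k(\beta_k-z_k)-o(1)$ on $G_k$, and hence at most $W_k-F_k(\beta_k-z_k)+o(1)$ on $E_k$. Route $f_{k-1}$ holds the same amount as $e_k$ on $E_k$, up to $o(1)$. By (7), this is less than $z_{k-1}$.

Finally, a vertex route $u$ holds at most $10z_0$ on the links $E_1$ of its outgoing arcs. By (7) this is less than $Q_u$, so $u$ also owns a saturated link. Every static rate vector therefore satisfies (8).

*Step 4: every solution of (8) is realized.* For each route choose a saturated link that it owns. By (9), the choice for $f_k$, $k\ge1$, is $G_k$. Links not chosen are left empty. On a chosen link the shares are known, so the owner's backlog determines the other backlogs continuously.

Given numbers $q_v\in[0,Q_v]$, place $q_v$ on the chosen link of each vertex route $v$. This fixes the backlogs on every $H_v$. Work backward along each arc, in the order $f_N,e_N,\dots,f_1,e_1$, treating the fillers of $G_k$ after $f_k$. Each route $r$ places on its chosen link the part of $Q_r$ not already assigned to its other link. The estimates of Steps 2 and 3 show that these remainders are positive, and that each vertex route $u$ is assigned a total $g_u(q)\le10z_0<Q_u$ on the links $E_1$.

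The map $q\mapsto(Q_u-g_u(q))_u$ is thus a continuous map of $\prod_v[0,Q_v]$ into itself. At a fixed point, (1) holds for every route and we have a static regime. □

**Proof of Theorem 4:** Fix a rational $\varepsilon$ as in Lemma 3 and take the unperturbed network. In (8), the fillers have $y_r=0$ and the vertex routes have $y_u\le1$. Along an arc $u\to v$, induction gives $y_{e_k}=1-y_u^+$ and $y_{f_k}=y_u^+$ for $k\ge1$. The system therefore reduces to

$$y_v=\min\Big(1,\ c_v-\sum_{u\to v}y_u^+\Big).$$

The positive part of a solution satisfies (6). Conversely, each solution $x$ of (6) arises from exactly one $y$, namely $y_v=\min(1,c_v-\sum_{u\to v}x_u)$. □

### 4.3 Multiplicity and complexity

**Proof of Theorem 3:** *(a)* Take the circuit $x_u=[2-3x_v]$, $x_v=[2-3x_u]$, and any perturbation of its network with small $\delta$. Eliminating the routes on the arcs from (8) leaves $y_u=\Phi_u(y_v)$ and $y_v=\Phi_v(y_u)$. Both functions are continuous, and for arguments $y\le2$ they are within $O(\delta)$ of $\min(1,2-3y^+)$.

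For $y_u\in[3/4,5/4]$ we have $\Phi_v(y_u)<0$, and hence $\Phi_u(\Phi_v(y_u))=1+O(\delta)$. The composition thus has a fixed point in this interval, which gives a solution with $y_u\ge3/4$ and $y_v<0$. Exchanging $u$ and $v$ gives a second solution. Lemma 3 turns both into static rate vectors.

*(b)* In the Pure-Circuit problem, each node is the output of exactly one gate and must be given a value in $\{0,1,\bot\}$. The gates impose the following constraints.

- NOT must output 1 on input 0, and 0 on input 1.
- NOR must output 1 if both inputs are 0, and 0 if either input is 1.
- PURIFY has one input and two outputs. At least one output must lie in $\{0,1\}$, and both must equal the input if the input lies in $\{0,1\}$.

The problem is PPAD-complete even when each node is the input of exactly one gate [2, Corollary 2.3].

Represent NOT by $x_w=[2-3x_u]$ and NOR by $x_w=[2-3x_u-3x_v]$. Represent PURIFY, with input $u$ and outputs $v,w$, by an extra vertex $s$ and the equations

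$$x_s=[1-x_u],\qquad x_v=[2-5x_s],\qquad x_w=[4-5x_s].$$

All degrees are at most 10. Let $\gamma=\varepsilon/20$. By Theorem 4, a $\gamma$-approximate static rate vector yields a vector $\tilde x$ within $1/20$ of a solution $x$. Assign to node $v$ the value 0 if $\tilde x_v\le1/20$, the value 1 if $\tilde x_v\ge19/20$, and $\bot$ otherwise.

Exact values $x_v\in\{0,1\}$ are read correctly. A node read as 0 has $x_v\le1/10$, and a node read as 1 has $x_v\ge9/10$. Substitution now verifies the NOT and NOR constraints, and the copying constraint of PURIFY. For the remaining constraint, $x_v=0$ if $x_s\ge2/5$, and $x_w=1$ if $x_s\le3/5$.

*(c)* With $\bar a=[1-a]$, we have for $a,b,c\in[0,1]$

$$[a-b]=[1-\bar a-b],\qquad[2a-1]=[1-2\bar a],\qquad[a+b+c]=[3-\bar a-\bar b-\bar c],$$

and $\min(a,b)=[a-[a-b]]$. Circuits can therefore compute these operations, and double complementation supplies copies that keep the degrees bounded.

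Take a 3-SAT formula that is not satisfied by the all-false assignment. Associate a vertex $x_i$ with each variable, and give its positive and negative literals the values $[2x_i-1]$ and $[1-2x_i]$. Let $z$ be the minimum, over clauses, of the clipped sum of the values of their literals. Close the circuit with the equations $x_i=\min(x_i,z)$. The values at all other vertices are determined by the $x_i$.

Setting every $x_i=0$ always gives a solution. A satisfying assignment gives $z=1$, and hence a second solution. If the formula is unsatisfiable, then for any $x$ the assignment "$x_i>1/2$" falsifies some clause. All literals of that clause have value 0, so $z=0$ and every $x_i=0$. By Theorem 4, the network has more than one static rate vector exactly when the formula is satisfiable.

The final assertions of the theorem follow from the tables of Section 4.2.2 and the existence of solutions to (6). □

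**Remark 3.** Theorem 3 applies to $\mathcal D=\{S_\alpha,S_{\alpha'}\}$ for any $\alpha\ne\alpha'$, and so to any two of the four disciplines of [9]. It also applies to the single discipline serving in proportion to $\varphi(b_i)$, for any increasing bijection $\varphi$ of $[0,\infty)$ that is not a multiple of a power.

## 5 Conclusion

Among disciplines that share a link according to its backlogs alone, the four examples of [9] belong to the only family for which fixed windows always determine the rates. The exponent must moreover be the same at every link. The α-fair objectives thus follow from the sole requirement that the allocation be well defined. For regular disciplines and the two limiting ones, there is no intermediate case: without a common exponent, multiple allocations occur robustly and finding one is PPAD-hard.

These results concern static regimes and worst-case topologies. They do not say which regime a network approaches, if any, and window dynamics can oscillate even under FIFO alone [11]. It would be useful to know which regimes of a mixed network are stable, and on which topologies FIFO and fair queueing can be combined without losing uniqueness.
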